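# Second-order global rates in fixed dimension for a scaled modified BFGS method with nonmonotone line search

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BFGS method is often modified by shifting the gradient difference in the secant condition or by scaling the third term of the update. Ostovari and Amini combined both devices with a nonmonotone line search and proved that $\liminf\|g_k\|=0$ without convexity. We show that the combination can attain the global rates of a second-order method. We keep their update formula, choose its two scalars differently, add a quadratic term to the nonmonotone Armijo test, and allow the step to be lengthened. The method uses one gradient per iteration and no problem constants. If the objective is bounded below and has a bounded, Lipschitz continuous Hessian, then the smallest of the first $k$ gradient norms is $O(k^{-2/3})$, up to a power of $\ln k$ that depends on the dimension. This is the rate of the cubically regularized Newton method. On every $C^\infty$ function with a bounded initial level set, the rate is $O(k^{-a})$ for every $a<2$. A third bound, which concerns a point near an iterate, depends polynomially on the dimension. The main tool is a self-correcting property of the update that holds for indefinite Hessians.

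**Keywords:** Unconstrained optimization, modified BFGS method, scaling, nonmonotone line search, worst-case complexity.

**AMS Subject Classification 2020:** 90C53, 90C30, 90C60.

## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$
where $f$ is smooth and need not be convex. Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The methods of interest take the steps
$$x_{k+1}=x_k+\alpha_kd_k,\qquad B_kd_k=-g_k, \tag{2}$$
and use the update
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\gamma_k\frac{y_k^*(y_k^*)^T}{s_k^Ty_k^*},\qquad y_k^*=y_k+t_ks_k. \tag{3}$$

The standard BFGS method has $\gamma_k=1$ and $t_k=0$. With Wolfe steps it converges on smooth convex problems [4, 21], where explicit global rates are now known [11, 15, 23]. On nonconvex problems it can fail [8, 10]. Li and Fukushima [16] restored convergence with a shift of the form
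$$t_k=\lambda+\max\Big\{-\frac{s_k^Ty_k}{\|s_k\|^2},\,0\Big\}, \tag{4}$$
where $\lambda>0$ is tied to $\|g_k\|$. The factor $\gamma_k$ has been used for another purpose, to control large eigenvalues of $B_k$ [3].

Amini et al. [2] used the shift together with a constant factor, and Ostovari and Amini [20] used it with an adaptive factor $\gamma_k\in[\tau,1]$. Both papers replace $f_k$ in the Armijo test by the reference value of Zhang and Hager [25],
$$C_{k+1}=\frac{\eta_kQ_kC_k+f_{k+1}}{Q_{k+1}},\qquad Q_{k+1}=\eta_kQ_k+1, \tag{5}$$
where $C_0=f_0$, $Q_0=1$ and $0\le\eta_k\le\eta<1$.

The authors of [20] suggest that shifting and scaling complement each other and may together give stronger guarantees. Their theorem, $\liminf\|g_k\|=0$, is already true with the shift alone. This leaves open what the combination can achieve. We measure progress by
$$G_k=\min_{0\le i\le k}\|g_i\|.$$

When the Hessian is Lipschitz continuous, steepest descent and Newton's method can both need almost $\varepsilon^{-2}$ iterations to reach $G_k\le\varepsilon$, even in two variables [6]. Cubic regularization needs $O(\varepsilon^{-3/2})$ iterations [18].

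Several methods improve on $\varepsilon^{-2}$ using gradients only. Up to logarithms, the bounds are $\varepsilon^{-7/4}$ for momentum methods [5] and $n^{1/4}\varepsilon^{-13/8}$ for quasi-Newton methods based on online learning or momentum [14, 17]. For a cubically regularized PSB method the bound is $n\varepsilon^{-3/2}$ (see the survey in [17]). With finite-difference Hessians the leading terms are $n^{1/2}\varepsilon^{-3/2}$ [12] and $n^{1/3}\varepsilon^{-3/2}$ [7]. In [22], the exponent $3/2$ is obtained for quasi-Newton steps of nonpositive curvature, under an assumption on the accuracy of the curvature estimate. To our knowledge, no published result gives a rate better than that of steepest descent for a method of the form (2)–(3) on general nonconvex functions.

This paper gives such a method. It differs from that of [20] in the choice of $\lambda$ and $\gamma_k$ and in the line search. We prove three results about it.

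1. If $f$ is bounded below and its Hessian is bounded and Hölder continuous with exponent $\nu\in(0,1]$, then, for fixed $n$,
$$G_k=O\big((\ln k)^{5n+6}\,k^{-(1+\nu)/(2+\nu)}\big).$$
The power of $k$ is that of regularized Newton methods [13, 18], and the algorithm does not know $\nu$ (Theorem 1).
2. If $f\in C^\infty$ and the initial level set is bounded, then $G_k=O(k^{-a})$ for every $a<2$ (Theorem 2). For gradient descent with a small fixed step, the functions $x^{2q}$ show that no exponent above $1$ holds on this class.
3. If $f$ is bounded below and its Hessian is bounded and Lipschitz continuous on $\mathbb R^n$, then some iterate is close to an $\varepsilon$-stationary point after $O(n+\sqrt n\,\varepsilon^{-3/2})$ iterations, up to a fixed power of a logarithm (Theorem 3).

These results do not lower the best evaluation count for unrestricted algorithms. They show that second-order rates are available from positive definite BFGS updates and line searches alone.

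Section 2 presents the algorithm. Section 3 proves the first two theorems, and Section 4 treats the dimension and the cost of an iteration. Conclusions follow in Section 5.

## 2 Motivation and algorithm

The classical analysis [4, 21] bounds the trace of $B_k$ relative to a positive definite matrix. The identity gives only first-order rates, and the Hessian $A$ cannot be used when it is indefinite. We use the two matrices
$$V=\lambda(A^2+\lambda^2I)^{-1},\qquad R=A(A^2+\lambda^2I)^{-1}. \tag{6}$$
They appear only in the analysis. The shift (4) gives
$$s_k^Ty_k^*=\lambda\|s_k\|^2+\max\{s_k^Ty_k,0\}\ge\lambda\|s_k\|^2. \tag{7}$$
This will control the update relative to $V$ and $R$ for as long as the Hessian stays within $\lambda$ of $A$.

Once the Hessian has moved, $B_k$ may be much too large relative to the new $V$. Scaling removes this difficulty. We group the iterations into *blocks*, in each of which $\lambda$ and $\gamma_k$ are constant. In a block that begins at iteration $k_0$, we take
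$$\gamma_k=\gamma=\frac{\operatorname{tr}B_{k_0}}{n\lambda}. \tag{8}$$
Unlike the factors in [2, 3, 20], this one is not confined to a bounded interval.

The line search uses the test
$$f(x_k+\alpha d_k)\le C_k+\sigma\alpha g_k^Td_k-\lambda\alpha^2\|d_k\|^2. \tag{9}$$
Its last term prevents the iterates from travelling far without reducing $f$.

A small shift allows fast progress along a valley but may leave a large gradient across it. We therefore raise $\lambda$ geometrically and then lower it again. One such pass is called a *sweep*. Geometrically increasing regularization was used to make gradients small in [1], in a different setting. Sweep $m$ has the parameters
$$J_m=\lceil\log_\theta(n+m)\rceil,\qquad N_m=n+J_m.$$

**Algorithm 1: Scaled modified BFGS method with sweeping shifts**

**Input:** $x_0\in\mathbb R^n$, $\sigma,\rho\in(0,1)$, $\eta\in[0,1)$, and $\theta>1$ with $\theta\eta<1$.

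Set $B_0=I$ and $k=0$. For $m=1,2,\dots$, run one block at each of the *levels*
$$j=-J_m,\ \dots,\ J_m-1,\ J_m,\ J_m,\ J_m-1,\ \dots,\ -J_m .$$
A block at level $j$ consists of the following steps.

- **Step 0.** Set $k_0=k$ and $\lambda=\theta^j$, and compute $\gamma$ from (8).
- **Step 1.** If $g_k=0$, stop. Otherwise solve $B_kd_k=-g_k$.
- **Step 2.** Find $\alpha_k=\rho^l$, with $l\in\mathbb Z$, such that $\alpha_k$ satisfies (9) and $\alpha_k/\rho$ does not.
- **Step 3.** Compute $x_{k+1}$ and $B_{k+1}$ from (2)–(4), and put $T=k+1-k_0$.
- **Step 4.** The block is complete if $T\ge N_m$ and $\det B_{k+1}\le2^T\det B_{k_0}$. In that case take $\eta_k=0$. Otherwise take any $\eta_k\in[0,\eta]$.
- **Step 5.** Apply (5) and increase $k$ by one. If the block is not complete, go to Step 1.

**Remark 1.** By (7), every $B_k$ is positive definite. Step 4 needs only the scalars
$$\chi_k=\frac{\det B_{k+1}}{\det B_k}=\frac{\gamma\,s_k^Ty_k^*}{s_k^TB_ks_k}. \tag{10}$$

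**Remark 2.** Within a block, $\hat B_k=B_k/\gamma$ obeys (3) with factor $1$, and $\operatorname{tr}\hat B_{k_0}=n\lambda$. Thus (8) amounts to one rescaling of Oren–Luenberger type [19] per block. It changes the weight of the stored matrix and preserves its shape.

## 3 Convergence analysis

Let $\mathcal L=\{x:f(x)\le f_0\}$. Norms are Euclidean or spectral unless marked otherwise. We assume the following.

**(i)** $f\in C^2(\mathbb R^n)$, and $f_0-\inf f\le F$ for some $F>0$.

**(ii)** There is an open convex set $\Omega$ that contains $x+(x'-x)/\rho$ for all $x,x'\in\mathcal L$. For some $L,M>0$ and $\nu\in(0,1]$,
$$\|\nabla^2f(x)\|\le L,\qquad\|\nabla^2f(x)-\nabla^2f(x')\|\le M\|x-x'\|^\nu\qquad(x,x'\in\Omega).$$

The letter $c$ denotes positive constants that depend only on $\sigma,\rho,\eta,\theta,F,L,M,\nu$. They may change from line to line. Constants written $c_n$ may also depend on $n$.

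Lemma 1 records the properties of the line search, and Lemma 2 bounds the length of the sweeps. Lemma 3 is the self-correcting property, which Lemma 4 applies to a block. Lemmas 5 and 6 relate the decrease in a sweep to the gradient at its middle iterate.

**Lemma 1.** *Step 2 is well defined, $f_k\le C_k$, and $x_k\in\mathcal L$. With $\ell_k=-g_k^Ts_k>0$ and $\delta_k=C_k-C_{k+1}$,*
$$\delta_k\ge(1-\eta)\big(\sigma\ell_k+\lambda\|s_k\|^2\big),\qquad 0\le C_{k+1}-f_{k+1}\le\frac{\eta}{1-\eta}\,\delta_k. \tag{11}$$
*Moreover, $C_k=f_k$ at both ends of every block.*

*Proof.* If $f_k\le C_k$, then (9) holds for small $\alpha>0$, because $g_k^Td_k<0$. It fails for large $\alpha$ by (i). Hence Step 2 can be carried out. From (5) we have $1\le Q_{k+1}\le1/(1-\eta)$ and
$$Q_{k+1}\delta_k=C_k-f_{k+1},\qquad C_{k+1}-f_{k+1}=(Q_{k+1}-1)\delta_k.$$
Together with (9), these give (11). The remaining claims follow by induction and from Step 4. $\square$

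**Lemma 2.** *There is a constant $c_0\ge1$, independent of $n$, such that Algorithm 1 either stops or completes $m$ sweeps within $K_m=c_0\,mN_mJ_m^2$ iterations.*

*Proof.* Consider a block in a sweep with parameters $J$ and $N$. By (ii) and (4), $\|y_k^*\|\le(2L+\lambda)\|s_k\|$. Hence, by (7), throughout the first $T$ iterations of the block,
$$\operatorname{tr}\hat B_k\le\lambda W,\qquad\chi_k\ge1/W,\qquad\text{where }W=n+T(1+2L/\lambda)^2. \tag{12}$$
The determinant therefore grows at most polynomially in $T$, so the block is finite.

Let $T$ now be its length. If $T=N$, then $\sum\ln\chi_k\ge-N\ln W$. If $T>N$, the determinant test failed one iteration earlier, so $\sum\ln\chi_k\ge(T-1)\ln2-\ln W$. In both cases,
$$\sum\ln\chi_k\ge T\ln2-N\ln(2W).$$

We use the measure of Dennis and Wolkowicz [9] in the form
$$\Phi(B)=n\ln(\operatorname{tr}B/n)-\ln\det B\ge0.$$
Let $\Phi_-$ and $\Phi_+$ be its values before and after the block. The trace grows by a factor of at most $W$, and $n\le N$. Thus
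$$T\ln2\le\Phi_--\Phi_++2N\ln(2W).$$
We have $W\le2T(1+2L/\lambda)^2$ and $\ln(4T)\le\ln(48N)+T/(12N)$. Since $\ln2-\frac16>\frac12$, it follows that
$$\frac T2\le\Phi_--\Phi_++2N\ln(48N)+4N\ln(1+2L/\lambda)\le\Phi_--\Phi_++cNJ.$$
The last step uses $n\le\theta^J$ and $1/\lambda\le\theta^J$. A block interrupted by termination either satisfies the same estimate or has fewer than $N$ iterations.

Sum over the at most $m(4J_m+2)$ blocks. The values of $\Phi$ telescope and $\Phi(I)=0$, which proves the lemma. $\square$

Put $\bar T_m=8K_m/m$. Call a sweep *$m$-typical* if its index lies in $(m/2,m]$, it has at most $\bar T_m$ iterations, and it reduces $f$ by at most $8F/m$. Each of the last two conditions excludes at most $m/8$ sweeps. Hence, if $m$ sweeps are completed, at least $m/4$ of them are $m$-typical.

For $k\ge K_1$, let $m(k)$ be the largest $m$ with $K_m\le k$. Since $K_{m+1}\le cK_m$ and $n+m\le K_m$, the value $m=m(k)$ satisfies
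$$m\bar T_m/8\le k\le c\,m\bar T_m,\qquad\bar T_m\le c\,n\ln^3k. \tag{13}$$
The theorems below are trivial if the algorithm stops within $k$ iterations. In their proofs we therefore assume that $m(k)$ sweeps are completed.

**Lemma 3.** *Let $A$ be any symmetric matrix, and define $V$ and $R$ by (6). Suppose that $\|y_k^*-As_k\|\le6\lambda\|s_k\|$ throughout a completed block of length $T$. Put $a_k=\hat B_ks_k/(s_k^T\hat B_ks_k)^{1/2}$. Then, with sums over the block,*
$$\sum a_k^TVa_k\le50\,T,\qquad\sum(a_k^TRa_k)^2\le(90\,T)^2. \tag{14}$$

*Proof.* From (6),
$$RA+\lambda V=I,\quad R^2+V^2=V/\lambda,\quad AVA\preceq\lambda I,\quad 0\prec V\preceq I/\lambda,\quad\|R\|\le\frac1{2\lambda}. \tag{15}$$
Put
$$e_k=y_k^*-As_k,\qquad z_k=y_k^*/(s_k^Ty_k^*)^{1/2},\qquad P_k=\hat B_k-a_ka_k^T.$$
Then $P_k\succeq0$, $P_ks_k=0$ and $\hat B_{k+1}=P_k+z_kz_k^T$.

By (15), $\|V^{1/2}y_k^*\|\le7\sqrt\lambda\,\|s_k\|$. Hence $z_k^TVz_k\le49$ by (7), and
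$$\operatorname{tr}(\hat B_{k+1}V)\le\operatorname{tr}(\hat B_kV)-a_k^TVa_k+49.$$
Since $\operatorname{tr}(\hat B_{k_0}V)\le n\le T$, we obtain the first inequality in (14). We also obtain $\operatorname{tr}(P_kV)\le50T$ for every $k$ in the block.

For the second inequality, write $Ry_k^*=s_k+\xi_k$, where $\xi_k=Re_k-\lambda Vs_k$. For any $Y\succeq0$, (15) gives
$$\|Y^{1/2}R\|_F^2+\|Y^{1/2}V\|_F^2=\operatorname{tr}(YV)/\lambda,$$
where $\|\cdot\|_F$ is the Frobenius norm. Consequently,
$$\xi_k^TY\xi_k\le49\lambda\|s_k\|^2\operatorname{tr}(YV)\le49\,s_k^Ty_k^*\operatorname{tr}(YV).$$
Taking $Y=P_k$ and using $P_ks_k=0$, we get
$$z_k^TRP_kRz_k=\frac{\xi_k^TP_k\xi_k}{s_k^Ty_k^*}\le2450\,T.$$
Taking $Y=z_kz_k^T$, we get
$$|z_k^TRz_k|=\Big|1+\frac{z_k^T\xi_k}{(s_k^Ty_k^*)^{1/2}}\Big|\le50.$$

For $B\succeq0$ define $\psi(B)=\operatorname{tr}(BRBR)=\|B^{1/2}RB^{1/2}\|_F^2$. This function satisfies
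$$\psi(P+vv^T)=\psi(P)+2v^TRPRv+(v^TRv)^2.$$
Apply this identity to $P=P_k$, once with $v=a_k$ and once with $v=z_k$. The result is
$$\psi(\hat B_{k+1})\le\psi(\hat B_k)-(a_k^TRa_k)^2+4900\,T+2500.$$
Finally, $\psi\ge0$ and $\psi(\hat B_{k_0})\le(\|R\|\operatorname{tr}\hat B_{k_0})^2\le T^2/4$. Summation completes the proof. $\square$

**Lemma 4.** *Consider a completed block of length $T$ that reduces $f$ by $\delta$. Suppose that $A$ is symmetric and that $\|\nabla^2f-A\|\le\lambda$ on all the segments $[x_k,x_k+s_k/\rho]$ of the block. Then some iteration $k$ of the block satisfies*
$$g_k^TVg_k\le\frac{c\,\delta}{T},\qquad|g_k^TRg_k|\le\frac{c\,\delta}{\sqrt T}. \tag{16}$$

*Proof.* The step $\alpha_k/\rho$ violates (9), and $C_k\ge f_k$. Taylor's theorem therefore gives
$$s_k^TAs_k+3\lambda\|s_k\|^2\ge2\rho(1-\sigma)\ell_k.$$
Since $\|y_k-As_k\|\le\lambda\|s_k\|$, we obtain
$$s_k^Ty_k+4\lambda\|s_k\|^2\ge2\rho(1-\sigma)\ell_k>0.$$
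Hence $t_k\le5\lambda$, and Lemma 3 applies. By (7), we also have $s_k^Ty_k^*\ge\frac12\rho(1-\sigma)\ell_k$.

Let $r_k=g_k^T\hat B_k^{-1}g_k$. From (2), $a_k=-g_k/\sqrt{r_k}$ and $s_k^T\hat B_ks_k=\ell_k^2/r_k$. By (10) and (11),
$$r_k=\frac{\chi_k\ell_k^2}{s_k^Ty_k^*}\le c\,\chi_k\delta_k.$$
Step 4 gives $\prod\chi_k\le2^T$, and Lemma 1 gives $\sum\delta_k=\delta$. The geometric mean of the $r_k$ is therefore at most $c\delta/T$.

Put $q_k=g_k^TVg_k+|g_k^TRg_k|/\sqrt T$. By (14) and the Cauchy–Schwarz inequality, $\sum q_k/r_k\le140T$. The geometric mean of the $q_k/r_k$ is therefore at most $140$. It follows that $\min q_k\le c\delta/T$. $\square$

The estimate (16) gives little weight to the components of $g_k$ along directions of large curvature. To control these components, we compare different levels.

Fix a completed sweep with parameters $J,N$ and at most $\bar T$ iterations. Let $\bar x$ be its *middle iterate*, the one between the two blocks at level $J$. Put
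$$\bar g=\nabla f(\bar x),\qquad A=\nabla^2f(\bar x),\qquad\lambda_j=\theta^j,\qquad\kappa=\bar T^{-2}.$$

The blocks at levels $j$ and above are consecutive. Let $\Delta_j$ be the total reduction of $f$ in them, and put $X_j=\lambda_j\Delta_j$. By (11) and the Cauchy–Schwarz inequality, all their segments $[x_k,x_k+s_k/\rho]$ lie within distance
$$D_j=\frac2\rho\Big(\frac{\bar T\Delta_j}{(1-\eta)\lambda_j}\Big)^{1/2} \tag{17}$$
of $\bar x$.

Call level $j$ *local* if $MD_j^\nu\le\kappa\lambda_j$. All levels above a local level are local. Call level $j$ *clear* if no eigenvalue of $A$ has modulus in $(\kappa\lambda_j,\lambda_j)$. Let $\Pi_j$ be the spectral projector of $A$ for the eigenvalues of modulus at most $\kappa\lambda_j$.

**Lemma 5.** *Let $\zeta=(1+\theta\eta)/2<1$. There is a constant $N_*$ such that, if $N\ge N_*$ and level $j$ is local and clear, then*
$$\|\Pi_j\bar g\|^2\le cX_j. \tag{18}$$
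*If in addition $j<J$, then*
$$X_{j+1}\le\zeta X_j+c\bar T\,\|\Pi_j\bar g\|^2. \tag{19}$$

*Proof.* We omit the index $j$ from $\lambda$, $D$ and $\Pi$. Since $\bar T\ge N$, (17) gives
$$\kappa\lambda D^2\le c\Delta_j/N. \tag{20}$$

Lemma 4 applies to both blocks at level $j$. Let $x$ be the iterate that it provides in either block, and put $g=\nabla f(x)$ and $h=x-\bar x$. Then
$$g^TVg\le c\Delta_j/N,\qquad|g^TRg|\le c\Delta_j/\sqrt N. \tag{21}$$
Put $\tilde g=\bar g+Ah$. Since the level is local,
$$\|g-\tilde g\|\le\kappa\lambda D,\qquad\big|f(x)-f(\bar x)-\bar g^Th-\tfrac12h^TAh\big|\le\kappa\lambda D^2. \tag{22}$$
We have $\Pi\preceq2\lambda V$ and $\|\Pi A\|\le\kappa\lambda$. Hence
$$\|\Pi\bar g\|\le(2\lambda\,g^TVg)^{1/2}+2\kappa\lambda D,$$
and (18) follows from (20) and (21).

Let $S$ be zero on the range of $\Pi$ and the inverse of $A$ on its orthogonal complement. Expanding $\tilde g^TS\tilde g$ shows that
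$$\bar g^Th+\tfrac12h^TAh=\bar g^T\Pi h+\tfrac12h^TA\Pi h+\tfrac12\tilde g^TS\tilde g-\tfrac12\bar g^TS\bar g. \tag{23}$$
Because the level is clear, a comparison of eigenvalues gives
$$\|S\|\le1/\lambda,\qquad-V\preceq S-R\preceq V,\qquad\lambda S^2\preceq2V.$$
Therefore
$$\begin{aligned}|\tilde g^TS\tilde g|&\le|g^TSg|+\lambda\|Sg\|^2+\tfrac2\lambda\|g-\tilde g\|^2\\&\le|g^TRg|+3g^TVg+2\kappa^2\lambda D^2.\end{aligned}$$
Combining this with (20)–(23), we find
$$\big|f(x)-f(\bar x)+\tfrac12\bar g^TS\bar g\big|\le\|\Pi\bar g\|D+c\Delta_j/\sqrt N. \tag{24}$$

Now let $j<J$. Let $x$ and $x'$ be the selected iterates in the ascending and the descending block, respectively. Let $f^\circ$ be the function value at the end of the ascending block. That block reduces $f$ by at most $\Delta_j-\Delta_{j+1}$, so Lemma 1 gives
$$f(x)\ge f^\circ-\frac\eta{1-\eta}(\Delta_j-\Delta_{j+1}),\qquad f(x')\le f^\circ-\Delta_{j+1}.$$
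Applying (24) at both points, we obtain
$$\Delta_{j+1}-\eta\Delta_j\le(1-\eta)\big(f(x)-f(x')\big)\le2\|\Pi\bar g\|D+c\Delta_j/\sqrt N.$$
Multiplication by $\theta\lambda$ yields
$$X_{j+1}\le\big(\theta\eta+c/\sqrt N\big)X_j+c\|\Pi\bar g\|(\bar TX_j)^{1/2}.$$
For sufficiently large $N$, Young's inequality gives (19). $\square$

**Lemma 6.** *For all sufficiently large $m$, every $m$-typical sweep satisfies*
$$\|\bar g\|^2\le c_n(\ln m)^{9n+9}\,\Delta\,\max\{\Delta^{\nu/(2+\nu)},\,1/m\}, \tag{25}$$
*where $\Delta$ is the reduction of $f$ in that sweep. The threshold on $m$ depends on the same quantities as $c_n$.*

*Proof.* Take $\bar T=\bar T_m\le c_n\ln^3m$. The sweep has $\theta^J\ge m/2$. For large $m$ we therefore have $N\ge N_*$, $\kappa\theta<1$ and $\kappa\lambda_J\ge L$. In particular, level $J$ is clear and $\Pi_J=I$.

By (17) and $\Delta_j\le\Delta$, there is a constant $c'$ such that level $j$ is local whenever
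$$\lambda_j\ge c'\bar T^2\Delta^{\nu/(2+\nu)}.$$
Since $\Delta\le F$, level $J$ meets this condition for large $m$. Let $j_0$ be the lowest level of the sweep that meets it. Then
$$\lambda_{j_0}\le\max\{c\bar T^2\Delta^{\nu/(2+\nu)},\,2/m\}. \tag{26}$$

We follow $X_j$ from $j_0$ to $J$. If levels $j$ and $j+1$ are both clear, then $\Pi_j=\Pi_{j+1}$, because $\kappa\lambda_{j+1}<\lambda_j$. Consider a run of consecutive clear levels that begins at level $i$. By (18) at level $i$, the bound $\|\Pi_j\bar g\|^2\le cX_i$ holds throughout the run. By (19), the whole run therefore multiplies $X$ by at most $c\bar T$, regardless of its length.

At the other levels we use $X_{j+1}\le\theta X_j$. Each eigenvalue of $A$ prevents at most $1+\log_\theta(1/\kappa)$ levels from being clear, and these levels are consecutive. Each eigenvalue thus contributes a factor of at most $\theta\bar T^2$, and there are at most $n+1$ maximal clear runs. Using (18) at level $J$, we conclude that
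$$\|\bar g\|^2\le cX_J\le c_n\bar T^{3n+1}\lambda_{j_0}\Delta.$$
Substituting (26) proves (25). $\square$

We can now prove the main results.

**Theorem 1.** *Under Assumptions (i) and (ii), for all sufficiently large $k$,*
$$G_k\le c_n(\ln k)^{5n+6}\,k^{-(1+\nu)/(2+\nu)}.$$
*The constant and the threshold on $k$ depend only on $n,F,L,M,\nu$ and the input parameters. In particular, for $\nu=1$ and fixed $n$, Algorithm 1 reaches $\|g_k\|\le\varepsilon$ within $O(\varepsilon^{-3/2})$ iterations, up to a power of $\ln(1/\varepsilon)$.*

*Proof.* Let $m=m(k)$ and choose an $m$-typical sweep. It has $\Delta\le8F/m$, so (25) gives
$$G_k\le c_n(\ln m)^{(9n+9)/2}\,m^{-(1+\nu)/(2+\nu)}.$$
By (13), $k/(c_n\ln^3k)\le m\le k$. The resulting power of $\ln k$ is at most $(9n+9)/2+2\le5n+6$. $\square$

When the level set is bounded, as is assumed in [20], additional smoothness improves the rate of the same algorithm. We use Yomdin's quantitative Sard theorem for polynomials [24].

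> If $q$ is a polynomial of degree at most $d$ on $\mathbb R^n$, $U$ is a ball of radius $r$, and $G>0$, then the set $\{q(x):x\in U,\ \|\nabla q(x)\|\le G\}$ can be covered by intervals of length $Gr$ whose number is bounded in terms of $n$ and $d$ only.

**Theorem 2.** *Let $f\in C^p(\mathbb R^n)$ for an integer $p\ge3$, and suppose that $\mathcal L$ is bounded. Then*
$$G_k=O\left(\Big(\frac{(\ln k)^{9n+12}}{k}\Big)^{1/\beta}\right),\qquad\beta=\frac12+\frac{n-1}{p-1}.$$
*In particular, if $f\in C^\infty$, then $G_k=O(k^{-a})$ for every $a<2$. The constants may depend on $f$, $x_0$, $n$, the input parameters, and $p$ or $a$.*

*Proof.* In this proof, $c$ may have these dependences. Assumptions (i) and (ii) hold with $\nu=1$ and a sufficiently large ball $\Omega$. Let $G^*=\max_{\mathcal L}\|\nabla f\|$.

Fix $0<G\le G^*$, and cover $\mathcal L$ by at most $cr^{-n}$ balls of radius $r=G^{1/(p-1)}$ with centers in $\mathcal L$. On each ball, the Taylor polynomial of degree $p-1$ approximates $f$ within $cGr$, and its gradient approximates $\nabla f$ within $cG$. Yomdin's theorem then shows that the set
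$$\{f(x):x\in\mathcal L,\ \|\nabla f(x)\|\le G\} \tag{27}$$
can be covered by at most $cG^{-n/(p-1)}$ intervals of length $cG^{p/(p-1)}$.

Let $m=m(k)$ be large, and let $\Lambda=c_n(\ln m)^{9n+9}\ge1$ be the factor in (25). We claim that
$$G_k\le c(\Lambda/m)^{1/\beta}. \tag{28}$$
Since $1/\beta\le2$, we may assume that $G_k>m^{-2}$. By (25), every $m$-typical sweep then satisfies
$$\Delta\ge\|\bar g\|^{3/2}/\Lambda.$$

Consider the $m$-typical sweeps with $G/2<\|\bar g\|\le G$, ordered in time. Their values $f(\bar x)$ belong to (27), and by Lemma 1 they are nonincreasing. Among any three successive ones, the first and third values differ by at least the reduction in the second sweep. That reduction is at least $(G/2)^{3/2}/\Lambda$.

Each covering interval therefore contains the values of at most
$$2+c\Lambda G^{p/(p-1)-3/2}\le c\Lambda G^{p/(p-1)-3/2}$$
of these sweeps. Here we used $p\ge3$ and $G\le G^*$. Hence there are at most $c\Lambda G^{-\beta}$ such sweeps.

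Sum this bound over the values $G=2^{-l}G^*\ge G_k$, $l=0,1,\dots$. Since at least $m/4$ sweeps are $m$-typical, we obtain
$$m/4\le c\Lambda G_k^{-\beta}.$$
This is (28), and (13) completes the proof. $\square$

## 4 Dependence on the dimension and cost

The factor $\bar T^{3n+1}$ entered only when we compared levels. It disappears if we allow a small correction to an iterate.

**Theorem 3.** *Let Assumptions (i) and (ii) hold with $\nu=1$ and $\Omega=\mathbb R^n$. There is a constant $c$, independent of $n$, with the following property. For every $k\ge c\,n\ln^2(n+1)$, there are an index $i\le k$ and a point $\hat x$ such that*
$$\|\nabla f(\hat x)\|\le c\,\frac{n^{1/3}(\ln k)^{5/2}}{k^{2/3}},\qquad\|\hat x-x_i\|\le c\,\frac{(\ln k)^{1/2}}{(nk)^{1/3}}.$$

*Proof.* Let $m=m(k)$ and $\bar T=\bar T_m$. For any constant $m_0$ we have $K_{m_0}\le cn\ln^2(n+1)$, so we may assume that $m\ge m_0$. Choose an $m$-typical sweep, and let $A=\nabla^2f(\bar x)$ be the Hessian at its middle iterate.

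By (17), there is a constant $c'$ such that $MD_j\le\lambda_j$ whenever
$$\lambda_j\ge\lambda_*:=c'(\bar T/m)^{1/3}.$$
The shifts of the sweep range at least from $1/(n+m/2)$ to $n+m/2$. Moreover,
$$c'm^{-1/3}\le\lambda_*\le c(n+m)^{1/2}.$$
Thus, for a suitable $m_0$ independent of $n$, some block of the sweep has a shift $\lambda\in[\lambda_*,\theta\lambda_*]$.

This block has at least $n$ iterations. By Lemma 4, it contains an index $i$ with $g_i^TVg_i\le c/(mn)$. Put
$$\hat x=x_i-Rg_i. \tag{29}$$
By (15),
$$\|Rg_i\|^2+\|Vg_i\|^2=\frac{g_i^TVg_i}\lambda\le\frac c{mn\lambda}\le c\lambda^2.$$
The Hessian on $[x_i,\hat x]$ is therefore within $c\lambda$ of $A$. Since $g_i-ARg_i=\lambda Vg_i$, we obtain
$$\|\nabla f(\hat x)\|^2\le\frac{c\lambda}{mn},\qquad\|\hat x-x_i\|^2\le\frac c{mn\lambda}.$$
By (13), the two right-hand sides are at most $c\bar T^{5/3}k^{-4/3}/n$ and $c\bar T^{1/3}k^{-2/3}/n$, respectively. Substituting $\bar T\le cn\ln^3k$ proves the theorem. $\square$

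**Remark 3.** A point satisfying the gradient bound can be computed after the run from one Hessian and $O(\ln k)$ further gradients. From the later half of the completed sweeps, select one whose length and reduction are both at most eight times their averages over all completed sweeps. The proof above applies to this sweep with different constants. Evaluate $A$ at its middle iterate. In each of its blocks, form (29) at the index that minimizes $g_i^TVg_i$, and keep the candidate with the smallest gradient norm.

**Remark 4.** In the inverse form of (3), an iteration needs one gradient and $O(n^2)$ operations apart from the line search. By (i) and (ii), the test (9) holds when
$$\alpha\le\frac{(1-\sigma)\lambda_{\min}(B_k)}{L/2+\lambda},$$
and it fails when $\lambda\alpha^2\|d_k\|^2>F$. By (12), the logarithms of the eigenvalues of $B_k$ are bounded in modulus by a polynomial in $n+k$. Doubling and then bisecting the integer exponent $l$ therefore carries out Step 2 with
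$$O\big(\ln(n+k+1)+\ln\ln(3+1/\|g_k\|)\big)$$
function values.

## 5 Conclusions

Shifting and scaling together allow a line-search BFGS method to match the nonconvex rate of cubic regularization, in every fixed dimension and up to logarithmic factors. The shift gives a self-correcting property for indefinite Hessians, and the scaling preserves this property as the Hessian changes. On $C^\infty$ functions with a bounded initial level set, the same algorithm achieves every rate $k^{-a}$ with $a<2$.

These results concern Algorithm 1 in exact arithmetic and do not cover the parameter rule of [20]. We claim neither local superlinear convergence nor a numerical advantage. We do not know whether bounded factors $\gamma_k$ can give the same rates, or whether Theorem 1 holds with polynomial dependence on $n$.
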